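# Set-Membership Learning from One Divergent Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven min-max model predictive control (MPC) designs one controller for all models consistent with an offline experiment. For an unstable plant, this experiment may diverge exponentially. Existing convergence results for the consistent set then do not apply, and least squares can be inconsistent. We study the consistent set under random inputs and independent disturbances that fill a known symmetric convex bound.

For a strictly convex bound, such as a Euclidean ball, we prove that the set shrinks to the true model at the rate $O(\log N/N)$ in the number $N$ of samples. This holds for every linear plant, and for every plant whose nonlinear dictionary is bounded, uniformly continuous and uniformly excited. No stability condition is needed. For linear plants, we characterize exactly which bounds have this property. Every symmetric polytope in dimension at least two lacks it: an unstabilizable model can remain consistent forever with the data of a controllable plant. For excited dictionaries of linear growth and uniform disturbances, convergence holds for almost every plant, and we construct an exception.

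## 1 Introduction

Robust data-driven control replaces an identified model by the set of all models that explain the data within a disturbance bound [2,3]. Data-driven min-max MPC minimizes a worst-case cost over this set [4]. Wei et al. [1] extended the method to nonlinear plants described by a dictionary of basis functions. They report that performance deteriorates for long records, and they attribute this to divergent offline trajectories [1, Section 5.3].

The consistent sets are nested, so additional samples cannot enlarge them. It is much less clear whether divergent samples make them shrink to the true model. The question matters because, before a stabilizing controller is available, divergent data may be all that an unstable plant provides.

Convergence of the consistent set is classical for bounded, persistently exciting regressors [5]. Finite-sample rates are known for linear plants [6], general convex bounds [7], analytic dictionaries [8] and bilinear plants [9]. The order $1/N$ is known to be optimal under bounded noise [10]. To our knowledge, all these convergence results need regressors that are bounded or grow at most polynomially. Unstable plants have been treated for finite model classes [11], and noise limits for scalar stabilization experiments are studied in [12].

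Exponential growth is a real obstruction. Least squares is inconsistent for $x_{k+1}=ax_k+d_k$ with $a>1$ in dimension at least two [13,14]. The reason is that a model fitted after the experiment can depend on the direction in which the state escaped. That direction encodes the disturbances, so a wrong model can appear to predict them.

In this paper, we show that the shape of the disturbance bound decides whether such a model survives. We borrow the forward representation of explosive modes from [13], covering arguments of the kind used in [6], and the device of a random true parameter from [15]. The main new step is geometric. A model error that stays bounded along a divergent trajectory has a singular linear part. Under a strictly convex bound, one particular disturbance value then forces the prediction error to vanish, and repeating this value removes the model's ability to anticipate. With random inputs and disturbances that fill their bound, the contributions are as follows.

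- **c1)** For strictly convex bounds and bounded, uniformly continuous, excited nonlinearities, the consistent set converges at the rate $\log N/N$ for every plant. If an input is present, the rate is optimal up to the logarithm.
- **c2)** We give a necessary and sufficient condition on a symmetric convex bound for convergence on all linear plants. The same condition decides whether the data of every stabilizable linear plant eventually determine a stabilizing gain.
- **c3)** For excited dictionaries of linear growth and uniform disturbances, the set converges for almost every plant. The word "almost" cannot be removed.

Section 2 describes the plant and the experiment. Section 3 proves the convergence theorem and its consequence for control. Section 4 treats general bounds and dictionaries, Section 5 gives examples, and Section 6 concludes.

*Notation:* We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. A symmetric convex body $\mathcal W$ is the unit ball of a norm $\|\cdot\|_{\mathcal W}$, and we use the same symbol for the induced matrix norm. Its support function is $h(\nu)=\max_{d\in\mathcal W}\nu^\top d$. Positive constants $c,C$ may change between lines. They depend on the plant and the experiment, but not on $N$ or $\delta$.

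## 2 System Representation

Consider the plant
$$
x_{k+1}=Ax_k+FQ(x_k)+Bu_k+d_k=\Theta_s\phi_k+d_k, \tag{1}
$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^{n_u}$ and a fixed initial state. The Borel dictionary $Z(x)=(x,Q(x))$ is known, and the regressor is $\phi_k=(Z(x_k),u_k)\in\mathbb R^p$. The matrix $\Theta_s=[A\ F\ B]$ has $D=np$ unknown entries. We call the plant *linear* if $Q$ is absent, and we allow $n_u=0$.

**Assumption 1 (Experiment).** The known set $\mathcal W=-\mathcal W$ is compact and convex, with nonempty interior. All $u_k$ and $d_k$ are independent. The $d_k$ have a common density that vanishes outside $\mathcal W$ and lies between two positive constants on $\mathcal W$. Each $u_k$ is uniform on $\mathcal U=[-\bar u,\bar u]^{n_u}$, where $\bar u>0$.

**Assumption 2 (Excitation).** As $\epsilon\downarrow0$,
$$
\pi(\epsilon):=\sup_{y\in\mathbb R^n,\ \beta\in\mathbb R,\ |\alpha|=1}
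\mathbb P\big(|\alpha^\top(Z(y+d_0),u_1)-\beta|\le\epsilon\big)\to0 .
$$

**Remark 1.** The bound used in [1] is a Euclidean ball. Some tightness of the bound is necessary for convergence, since otherwise small changes of $B$ are never excluded. Assumption 2 holds for all linear plants and for the sine dictionary of [1]; see Section 5. It excludes nonlinearities that flatten at infinity, whose coefficients need not be identifiable from an escaping trajectory.

After $N$ samples, the consistent set and its radius are
$$
\mathcal S_N=\{\Theta: x_{k+1}-\Theta\phi_k\in\mathcal W,\ 0\le k<N\},
\qquad r_N=\sup_{\Theta\in\mathcal S_N}\|\Theta-\Theta_s\|.
$$
These sets are convex and nested, and they contain $\Theta_s$.

**Problem 1.** Without a stability assumption on (1), determine when $r_N\to0$, and at what rate.

The answer involves the following property of the bound.

**Definition 1.** The set $\mathcal W$ has a *belt* if there are a linear projection $J\notin\{0,I\}$ and $\epsilon>0$ such that
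$$
J\mathcal W+\epsilon(I-J)\mathcal W\subseteq\mathcal W. \tag{2}
$$

A strictly convex set has no belt. Indeed, (2) would make a boundary point in the range of $J$ the midpoint of a segment in $\mathcal W$.

Every symmetric polytope with $n\ge2$ has a belt. Take $J=b\ell^\top$, where $b$ is a relative interior point of a facet contained in $\{d:\ell^\top d=1\}$.

## 3 Set-Membership Learning with Bounded Nonlinearities

### 3.1 Convergence without stability

**Theorem 1 (Convergence for every plant).** Let Assumptions 1–2 hold, together with one of the following conditions:

- (a) $Q$ is absent or is bounded and uniformly continuous, and $\mathcal W$ is strictly convex;
- (b) the plant is linear and $\mathcal W$ has no belt;
- (c) the plant is linear and $\|A\|_{\mathcal W}<2$.

Then, for all $N\ge1$ and $0<\delta\le1$,
$$
\mathbb P(r_N>\delta)\le CN^{nD}e^{-cN\delta}. \tag{3}
$$
In particular, $r_N=O(\log N/N)$ almost surely. The factor $N^{nD}$ can be omitted if $A$ has no eigenvalue of modulus one.

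**Proof.** We replace the candidate model errors by polynomially many tests, and show that the data refute each test with high probability.

*(i) Removing the divergent part.*

Let $\Pi$ be the spectral projector of $A$ for the eigenvalues of modulus greater than one. Let $A_-$ be the inverse of $A$ on the range of $\Pi$, and zero on $\ker\Pi$. Then $A_-$ is Schur and $A_-A=\Pi$.

The vectors $w_k=FQ(x_k)+Bu_k+d_k$ are uniformly bounded. Define
$$
\xi=\Pi x_0+\sum_{i\ge0}A_-^{i+1}w_i .
$$
Variation of constants gives
$$
\tilde x_k:=x_k-A^k\xi=(I-\Pi)x_k-\sum_{i\ge0}A_-^{i+1}w_{k+i}. \tag{4}
$$
Hence $\tilde\phi_k=(\tilde x_k,Q(x_k),u_k)$ satisfies $|\tilde\phi_k|\le R_N$ for $k<N$, where $R_N=CN^n\ge1$. If $A$ has no eigenvalue of modulus one, $R_N$ can be taken constant. Note that $\tilde\phi_k$ depends on present and future disturbances.

For $\Delta\in\mathbb R^{n\times p}$, let $\Delta_1$ denote its first $n$ columns. A *test* is a pair $(\Delta,\iota)$ with $1/2\le\|\Delta\|\le2$ and $\iota\in\{0,1\}$, such that $\Delta_1$ is singular if $\iota=1$. Its error signal is
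$$
e_k=\Delta\phi_k-\iota\Delta_1A^k\xi .
$$
Thus $e_k=\Delta\phi_k$ if $\iota=0$, and $e_k=\Delta\tilde\phi_k$ if $\iota=1$.

*(ii) Every test pushes some boundary disturbances outward.*

In this step the initial state is an arbitrary $y\in\mathbb R^n$. All signals are functions of $\omega=(u_i,d_i)_{i\ge0}$ in the compact space $\Omega=(\mathcal U\times\mathcal W)^{\mathbb N}$. Put
$$
\zeta=\iota\sum_{i\ge0}A_-^{i+1}w_i .
$$
Since $Q$ is bounded and uniformly continuous, the functions $\zeta$, $\phi_j$ and $e_j$, for $j\le n+1$, are equicontinuous and have bounded oscillation, uniformly over all $y$ and all tests. The functions $\zeta$ are also uniformly bounded.

If $\omega$ and $\omega'$ share $u_0,\dots,u_j$ and $d_0,\dots,d_{j-1}$, then they share $\phi_j$, and so
$$
e_j(\omega)-e_j(\omega')=-\Delta_1A^j\big(\zeta(\omega)-\zeta(\omega')\big). \tag{5}
$$

Let $\mu$ be the law of $d/\|d\|_{\mathcal W}$ for $d$ uniform on $\mathcal W$. At $\mu$-almost every boundary point $b$ there is a unique outer unit normal $\nu(b)$. Write $\omega[j,b]$ for $\omega$ with $d_j$ replaced by $b$.

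We claim that there is $\eta>0$ such that, for every test and every $y$, some $j\le n+1$ satisfies
$$
(\mathbb P\otimes\mu)\big\{(\omega,b):\nu(b)^\top e_j(\omega[j,b])\le-\eta\big\}\ge\eta. \tag{6}
$$

Suppose not. Choose tests and initial states, indexed by $l$, for which (6) fails with $\eta=1/l$ for all $j\le n+1$. We pass to subsequences without relabeling.

Fix $j$ and set $t_l=\max\{1,\sup_\Omega|e_j^l|\}$. By the Arzelà–Ascoli theorem, $e_j^l/t_l$ converges uniformly to a continuous function $\hat e$. The failure of (6) gives
$$
\nu(b)^\top\hat e(\omega[j,b])\ge0
$$
almost everywhere. As $\mathbb P$ has full support, for $\mu$-almost every $b$ this holds for all $\omega$.

The subdifferential of a finite convex function at a point is the convex hull of the limits of nearby gradients, taken outside any prescribed null set [16, Theorem 2.5.1]. Applied to $\|\cdot\|_{\mathcal W}$, this extends the last inequality to every boundary point and every outer normal there.

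If $t_l\to\infty$, then $\hat e$ is a constant unit vector, and the normal $-\hat e$ gives a contradiction. So the $e_j^l$ are bounded. We may therefore assume that $\iota$ is fixed, that $\Delta^l\to\Delta$, and that $\zeta^l\to\zeta$ and $e_j^l\to e_j$ uniformly. The matrix $\Delta_1$ is singular if $\iota=1$. The limits satisfy (5) and, for $j\le n+1$,
$$
\nu^\top e_j(\omega)\ge0
\quad\text{whenever $\nu$ is an outer normal of $\mathcal W$ at $d_j$.} \tag{7}
$$

We next construct a set $\Omega_0$, defined by fixing the first $n$ pairs $(u_i,d_i)$, such that
$$
\Delta_1A^j\zeta\ \text{ is constant on $\Omega_0$ for every } j\ge0. \tag{8}
$$
If $\iota=0$, then $\zeta=0$ and any choice works. Assume $\iota=1$.

*Case (a).* By strict convexity, every $\nu\ne0$ is an outer normal at exactly one point $b(\nu)$, and this point depends continuously on $\nu$. Choose $v\ne0$ with $v^\top\Delta_1=0$. By (5), $v^\top e_j$ does not depend on $d_j$. Applying (7) with $\nu=\pm v$ gives $v^\top e_j\equiv0$.

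For $z\in\mathbb R^n$ and small $t>0$, apply (7) with $\nu=v+tz$. This gives
$$
z^\top e_j(\omega[j,b(v+tz)])\ge0 .
$$
Let $t\downarrow0$. Since $z$ is arbitrary,
$$
e_j(\omega)=0\quad\text{whenever } d_j=b(v).
$$
Define $\Omega_0$ by $(u_i,d_i)=(0,b(v))$ for $i<n$. Then $e_0,\dots,e_{n-1}$ vanish on $\Omega_0$, and (5) gives (8) for $j<n$. The Cayley–Hamilton theorem gives it for all $j$.

*Cases (b) and (c).* Put $M=-\Delta_1A_-$. This matrix is singular, and $M=MA_-^iA^i$ for all $i$. It suffices to prove $M=0$. Then $\Delta_1\Pi=0$, and (8) holds for any choice of $\Omega_0$.

For zero inputs, $e_0$ equals a constant plus $Md_0+\sum_{i\ge1}MA_-^id_i$. Add (7) to the same inequality with $\nu$ and all disturbances negated, which removes the constant. Minimizing over $d_1,d_2,\dots$ then yields, for every outer normal $\nu$ at a boundary point $b$,
$$
\nu^\top Mb\ge\sum_{i\ge1}h\big((MA_-^i)^\top\nu\big). \tag{9}
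$$

In case (c), choose $a\in(1,2)$ with $\|A\|_{\mathcal W}\le a$. The $i$th term in (9) is at least $a^{-i}h(M^\top\nu)$, while the left side is at most $h(M^\top\nu)$. Since $\sum_{i\ge1}a^{-i}>1$, we obtain $M^\top\nu=0$ for all $\nu$.

In case (b), take any $z$ with $Az\in\mathcal W$. Since $Mz=MA_-Az$, inequality (9) gives $\nu^\top M(b-z)\ge0$. By Nagumo's theorem [17], a closed convex set is forward invariant for a Lipschitz vector field that has nonpositive inner product with all its outer normals. Applying this to $\dot b=-M(b-z)$ gives
$$
z+e^{-tM}(b-z)\in\mathcal W\qquad(b\in\mathcal W,\ t\ge0).
$$
The choice $z=0$ shows that $e^{-tM}$ is bounded. Its time averages therefore converge to a projection $J$ onto $\ker M$. By convexity, $Jb+(I-J)z\in\mathcal W$ for all $b\in\mathcal W$ and all small $z$. Here $J\ne0$ because $M$ is singular. Since $\mathcal W$ has no belt, $J=I$, that is, $M=0$.

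This proves (8) in all cases. By (5) and (8), $e_{n+1}$ does not depend on $d_{n+1}$ within $\Omega_0$. Then (7) forces $e_{n+1}=0$ on $\Omega_0$. Consequently,
$$
\Delta^l\phi^l_{n+1}=e^l_{n+1}+\Delta_1^lA^{n+1}\zeta^l+\text{constant}
$$
has oscillation tending to zero on $\Omega_0$. But $d_n$ and $u_{n+1}$ are free in $\Omega_0$, and $\Delta^l$ has a row of norm at least $1/(2\sqrt n)$. This contradicts Assumption 2 and proves (6).

*(iii) Refuting one test.*

By equicontinuity, choose $m\ge n+2$ and $c_0\in(0,1)$ with the following property. Multiplying $d_j$ by a factor in $[1-c_0,1]$, and altering all pairs of index at least $m$, changes $e_j$ by at most $\eta/2$ for $j\le n+1$. Also require $c_0\max_{d\in\mathcal W}|d|\le\eta/4$.

Divide time into blocks of length $m$. Call a block *decisive* if there are a time $k$ in it and a unit vector $\nu$ such that, whatever happens after the block,
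$$
\nu^\top d_k>h(\nu)-\delta\eta/4,
\qquad \nu^\top e_k\le-\eta/2. \tag{10}
$$

By (4), the error signal in a block is that of an experiment started at the block's first state, so (6) applies. By Fubini's theorem, we can fix the pairs after the block so that the set in (6) still has measure at least $\eta$.

A uniform point of $\mathcal W$ has the form $sb$, where $b\sim\mu$ is independent of $s$ and $\mathbb P(s>1-c_0\delta)\ge c_0\delta$. If $(\omega,b)$ lies in the above set and $d_j=sb$ with $s>1-c_0\delta$, then (10) holds with $\nu=\nu(b)$. The density of $d_j$ is bounded below. Hence, conditionally on the past, each block is decisive with probability at least $c\delta$. The probability that no block contained in $[0,N/2]$ is decisive is therefore at most $Ce^{-cN\delta}$.

*(iv) Finitely many tests suffice.*

For each $\iota$, choose a net of tests with mesh $\eta/(8(R_N+1))$. Together these nets have at most $CR_N^D$ elements. Outside an event of probability $CR_N^De^{-cN\delta}$, each of them has a decisive block in $[0,N/2]$. We show that $r_N\le\delta$ in that case. By enlarging $C$ in (3), we may assume that $N$ is large and $\delta\ge1/N$.

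Suppose $r_N>\delta$. By convexity, $\Theta_s+\delta\Delta\in\mathcal S_N$ for some $\Delta$ with $\|\Delta\|=1$. Then $\delta\Delta\phi_k\in2\mathcal W$, so
$$
|\Delta_1A^k\xi|=|\Delta\phi_k-\Delta\tilde\phi_k|\le C(N+R_N),\qquad k<N.
$$
The companion matrix of the characteristic polynomial of $A_-$ is Schur. Thus $A_-^j=\sum_{i<n}c_{ji}A_-^i$ with $|c_{ji}|\le C\theta^j$ for some $\theta<1$. Substituting this into $A^k\xi=A_-^{N-1-k}A^{N-1}\xi$ gives
$$
|\Delta_1A^k\xi|\le\epsilon_N:=C(N+R_N)\theta^{N/2},\qquad k\le N/2. \tag{11}
$$

It follows that some test in the nets satisfies
$$
|\Delta\phi_k-e_k|\le\eta/4,\qquad k\le N/2. \tag{12}
$$
To see this, distinguish two cases.

- If $|A^k\xi|\le1$ for all $k\le N/2$, then $|\phi_k|\le R_N+1$ there. A nearest net element with $\iota=0$ works.
- Otherwise, (11) places $\Delta_1$ within $\epsilon_N$ of a singular matrix. A net element with $\iota=1$ then has error at most $\epsilon_N(1+R_N)+\eta/8$, which is at most $\eta/4$ for large $N$.

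At the decisive time of this test, (10) and (12) give $\nu^\top(d_k-\delta\Delta\phi_k)>h(\nu)$. This contradicts $\Theta_s+\delta\Delta\in\mathcal S_N$ and proves (3), including the version with constant $R_N$. The almost sure rate follows from the Borel–Cantelli lemma. ∎

**Remark 2.** If $n_u\ge1$, then $\mathbb P(r_N<\delta)\le CN\delta$. Indeed, changing one entry of $B$ by $\delta$ preserves consistency unless some $d_k$ lies within $\bar u\delta$ of the boundary. The rate is thus optimal up to the logarithm. The constants in (3) come from compactness and are not explicit.

**Remark 3.** Cases (a) and (b) also cover experiments in which $KZ(x_k)$ is added to the random input, whether or not $K$ stabilizes the plant. This only reparameterizes $\Theta$ by an invertible linear map.

### 3.2 Closed-loop guarantees

Suppose, as in [1], that $Z(x)^\top\Sigma Z(x)\le0$ for all $x$, with a known symmetric matrix $\Sigma$. For linear plants take $\Sigma=0$. Let $E,R\succ0$ be the stage cost weights, and write $\Theta_K=\Theta\begin{bmatrix}I\\K\end{bmatrix}$. The strict form of the design condition in [1] asks for $P\succ0$, $K$ and $\tau\ge0$ such that
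$$
\Theta_K^\top P\Theta_K-\operatorname{diag}(P-E,0)+K^\top RK-\tau\Sigma\prec0. \tag{13}
$$
It implies that $u=KZ(x)$ exponentially stabilizes the undisturbed model $\Theta$, with cost at most $x^\top Px$. Let $\gamma(\mathcal T,x)$ be the infimum of this bound over all triples that satisfy (13) for every $\Theta\in\mathcal T$.

**Corollary 1.** Under the hypotheses of Theorem 1, suppose (13) is feasible for $\Theta_s$. Then

- i) with probability at least $1-Ce^{-cN}$, one triple satisfies (13) on all of $\mathcal S_N$; and
- ii) almost surely, $\gamma(\mathcal S_N,x)\to\gamma(\{\Theta_s\},x)$ for every $x$.

**Proof.** A triple that satisfies (13) at $\Theta_s$ does so on a ball around $\Theta_s$. Applying (3) to one such ball gives i). Almost surely $\mathcal S_N$ eventually lies in each such ball, and it always contains $\Theta_s$. This gives ii). ∎

**Remark 4.** The corollary concerns (13) on the exact consistent set. It makes no claim about the lossy S-procedure that [1] uses to enforce this condition.

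## 4 General Disturbance Bounds and Dictionaries

### 4.1 An exact condition on the disturbance bound

The next result shows that belts are the only obstruction for linear plants, and that they can prevent control as well as identification.

**Theorem 2 (Characterization for linear plants).** Under Assumption 1, the following are equivalent.

- i) $\mathcal W$ has no belt.
- ii) For every linear plant with $n$ states and every initial state, $r_N\to0$ almost surely.
- iii) For every stabilizable linear plant with $n$ states and every initial state, almost surely there are $N$ and a gain that stabilizes all models in $\mathcal S_N$.

If $\mathcal W$ has a belt, then for all sufficiently large $a$ the plant
$$
x_{k+1}=ax_k+u_k+d_k \tag{14}
$$
has an initial state with the following property. For every input sequence in $\mathcal U$ and every disturbance sequence in $\mathcal W$, some unstabilizable model belongs to all the sets $\mathcal S_N$.

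**Proof.** Theorem 1(b) gives i) ⇒ ii). Since Schur stability is an open condition, ii) ⇒ iii). It remains to prove the last assertion, which gives iii) ⇒ i).

Let $J$ satisfy (2), and let $x_0$ be a unit vector in its range. By (4), $|\tilde x_k|=O(1/a)$, uniformly in $k$ and in the sequences. In particular, $\xi=x_0+O(1/a)$. Define
$$
T=\frac{(I-J)\xi\,(J\xi)^\top J}{|J\xi|^2},\qquad J'=J+T.
$$
Then $\|T\|=O(1/a)$, $JT=0$, $TJ=T$ and $T^2=0$. Hence $J'$ is a projection with $\ker J'=\ker J$ and $J'\xi=\xi$.

For $\lambda\in\mathbb R$, consider the model
$$
A'=aJ'+\lambda(I-J'),\qquad B'=J'.
$$
Since $(I-J')x_k=(I-J')\tilde x_k$, its residual is
$$
x_{k+1}-A'x_k-B'u_k
=Jd_k+\big[Td_k+(I-J')(\tilde x_{k+1}-\lambda\tilde x_k)\big]. \tag{15}
$$
Take $\lambda=2$. The bracket lies in $\ker J$ and has size $O(1/a)$. By (2), all residuals lie in $\mathcal W$ once $a$ is large.

Finally, $(I-J')A'=2(I-J')$ and $(I-J')B'=0$, with $J'\ne I$. The model therefore has an uncontrollable eigenvalue at $2$. ∎

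**Remark 5.** The constant $2$ in Theorem 1(c) is sharp. Let $\mathcal W=[-\varpi,\varpi]^n$ with $n\ge2$, let $J$ be the first coordinate projection, and let $a>2+\bar u/\varpi$ in (14). Then
$$
\|\tilde x_k\|_\infty\le\frac{\varpi+\bar u}{a-1}<\varpi .
$$
Taking $x_0$ far out on the first axis makes $T$ arbitrarily small. By (15) with $\lambda=0$, a wrong model then remains consistent forever. For small $\bar u$, this covers every $a>2$.

### 4.2 Dictionaries of linear growth

The quadratic constraint in [1] permits unbounded nonlinearities, for example $|Q(x)|\le\ell|x|$. For such dictionaries, and for every bound including polytopes, failure is exceptional when the disturbances are uniform.

**Theorem 3 (Convergence for almost every plant).** Let Assumptions 1–2 hold. Suppose that the $d_k$ are uniform on $\mathcal W$ and that $|Q(x)|\le\ell(1+|x|)$. For each fixed initial state and Lebesgue-almost every $\Theta_s$,
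$$
r_N=O\big(N^{-1/4}\sqrt{\log N}\big)\quad\text{almost surely.}
$$

**Proof.**

*(i) Excitation in all directions.*

Fix $\Theta_s$. Linear growth gives $|\phi_k|\le\Lambda^N$ for $k<N$ and some $\Lambda>1$. For a fixed unit vector $\alpha$, successive conditioning shows that $|\alpha^\top\phi_k|\le\epsilon$ holds for at least half of $k=1,\dots,N-1$ with probability at most $2^N\pi(\epsilon)^{(N-1)/2}$.

For $\epsilon\le1$, the unit sphere has a net of mesh $\epsilon\Lambda^{-N}/2$ and size at most $(5\Lambda^N/\epsilon)^p$. Choose $\epsilon$ with $2\Lambda^p\sqrt{\pi(\epsilon)}<1$. A union bound and the Borel–Cantelli lemma give, almost surely for all large $N$,
$$
\sum_{k<N}\phi_k\phi_k^\top\succeq\frac{(N-1)\epsilon^2}{8}I. \tag{16}
$$

*(ii) A random true parameter.*

Now draw $\Theta_s$ uniformly from a ball $\mathcal B\subset\mathbb R^D$. The likelihood is a constant multiple of the indicator of $\mathcal S_N$. Given the data, $\Theta_s$ is therefore uniform on $\mathcal K_N=\mathcal S_N\cap\mathcal B$, which almost surely has positive volume. Define the quadratic polynomial
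$$
L(\Theta)=\sum_{k<N}|x_{k+1}-\Theta\phi_k|^2-N\,\mathbb E|d_0|^2 .
$$
Independence of the disturbances gives $\mathbb E\,L(\Theta_s)^2\le CN$.

By John's theorem [18], every convex body in $\mathbb R^D$ has an affine image lying between concentric balls of radii $1$ and $D$. All norms on the space of quadratic polynomials are equivalent. Hence the maximum of $L^2$ on $\mathcal K_N$ is at most a constant, depending only on $D$, times its mean on $\mathcal K_N$. Taking expectations,
$$
\mathbb E\max_{\mathcal K_N}L^2\le CN. \tag{17}
$$

*(iii) The diameter.*

For $\Theta,\Theta'\in\mathcal K_N$,
$$
\sum_{k<N}|(\Theta-\Theta')\phi_k|^2
=2L(\Theta)+2L(\Theta')-4L\Big(\frac{\Theta+\Theta'}2\Big)
\le8\max_{\mathcal K_N}|L|.
$$
By (17), Markov's inequality and the Borel–Cantelli lemma, the right side is almost surely $O(\sqrt N\log N)$ along $N=2^i$. Together with (16) and nestedness, this gives the stated rate for the diameter of $\mathcal K_N$.

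Almost surely $\Theta_s$ is interior to $\mathcal B$, so convexity gives $\mathcal S_N=\mathcal K_N$ for large $N$. Fubini's theorem, applied to a sequence of balls exhausting $\mathbb R^D$, completes the proof. ∎

## 5 Examples

For a Lipschitz dictionary, Assumption 2 can be checked by compactness. It holds if no uniform limit on $\mathcal W$ of the functions
$$
d\mapsto\alpha^\top\big(Z(y+d)-Z(y)\big),\qquad y\in\mathbb R^n,\ |\alpha|=1, \tag{18}
$$
has a level set of positive measure. Indeed, a sequence violating the assumption has input coefficients tending to zero, and the Arzelà–Ascoli theorem then produces such a limit. For linear plants, all limits are nonzero linear functions.

### 5.1 Flexible-joint robot

The robot in [1] has the dictionary $Z(x)=(x,\sin x_3)$. Every limit of (18) has the form
$$
\alpha_1^\top d+\alpha_2\sin(\vartheta+d_3)+\text{constant},
\qquad |\alpha_1|^2+\alpha_2^2=1.
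$$
This function is analytic and nonconstant, so Assumption 2 holds. When the disturbances fill the Euclidean bound as in Assumption 1, Theorem 1(a) applies for all physical parameters and sampling periods.

For instance, without viscous friction the linear part of the model has, in the notation of [1], the eigenvalues
$$
1,\quad 1,\quad 1\pm iT_s\sqrt{K_a/J_m+K_a/J_l}.
$$
Two identical uncoupled joints thus have explosive eigenvalues of geometric multiplicity two. This is the spectral structure behind the failure of least squares in [13,14]. The consistent set of the pair still converges at the rate $\log N/N$.

### 5.2 An exceptional plant for an unbounded dictionary

Consider the scalar plant
$$
x_{k+1}=5x_k+u_k+d_k,\qquad x_0=100,\qquad \mathcal U=\mathcal W=[-1,1].
$$
With $\kappa=2\pi/\ln5$, use the dictionary given by $Q(0)=0$ and
$$
Q_1(x)=x\cos(\kappa\ln|x|)+0.1\sin x,\qquad
Q_2(x)=x\sin(\kappa\ln|x|)+0.1(\cos x-1).
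$$
It is Lipschitz and satisfies $|Q(x)|\le1.1|x|$, so it belongs to the class considered in [1].

We first check Assumption 2. For bounded $y$, a limit of (18) comes from a nontrivial combination of $x,Q_1,Q_2$. Such a combination is analytic and unbounded on each open half-line, so its level sets are null. As $|y|\to\infty$, the second derivatives of the logarithmic terms tend to zero. The limit is then an affine function plus a sinusoid. The sinusoid vanishes only if the coefficients of $Q_1$ and $Q_2$ both vanish, and in that case the slope is $\pm1$. Again the level sets are null.

By (4), $x_k=5^k\xi+\tilde x_k$ with $|\tilde x_k|\le1/2$ and $\xi\ge99.5$. Define
$$
g=\frac{Q_2\cos(\kappa\ln\xi)-Q_1\sin(\kappa\ln\xi)}{\kappa},
\qquad g_0(x)=\frac x\kappa\sin\Big(\kappa\ln\frac x\xi\Big).
$$
For $x\ge99$, we have $|g-g_0|\le0.2/\kappa<0.052$ and $|g_0''|\le0.05$. Moreover, $g_0(5^k\xi)=0$ and $g_0'(5^k\xi)=1$. Taylor's formula gives $|g(x_k)-\tilde x_k|\le0.06$.

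The model $x^+=5x-5g(x)$ therefore has residuals
$$
|x_{k+1}-5x_k+5g(x_k)|
=\big|\tilde x_{k+1}+5(g(x_k)-\tilde x_k)\big|\le0.8 .
$$
Thus, for every realization, a model with *zero input matrix* is consistent with the entire record. Under that model, admissible disturbances reproduce the divergent trajectory whatever input is applied. Boundedness of $Q$ cannot be dropped from Theorem 1(a), and Theorem 3 does not extend to every plant.

## 6 Conclusions

Under tight random disturbances and a strictly convex bound, set-membership learning needs no stability assumption for linear plants or for bounded, uniformly continuous, excited nonlinearities. For linear plants, convergence holds universally exactly when the bound has no belt. A ball and a box can therefore give opposite answers to whether a divergent experiment supports a robust design. For excited dictionaries of linear growth and uniform disturbances, failures exist but form a null set of plants. Explicit constants in Theorem 1 and the optimal rate in Theorem 3 remain open.
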